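# How much decay does ℓ¹-regularization need without injectivity? Threshold and optimal rates for the ideal low-pass filter

Claude

*Autonomous unpublished manuscript*

**Key words:** ℓ¹-regularization, non-injective operator, lower bounds, variational source condition, quasi-analyticity

**MSC:** 65J20, 47A52, 30D60

## Abstract

For injective weak\*-to-weak continuous operators, every decay condition on the solution yields a convergence rate for ℓ¹-regularization. We determine what remains of this for the ideal low-pass filter on $\ell^1(\mathbb Z)$ with cut-off $\Omega<\pi$. We consider non-negative solutions with $\sum_k e^{W(|k|)}x_k\le1$, where $W$ is a regular concave weight of sublinear or slow linear growth.

A rate exists if and only if $\int_1^\infty W(t)\,t^{-2}\,dt=\infty$. If the integral converges, then for each prescribed rate a generic element of the class is the unique norm minimizing solution and is not recovered at that rate, however the regularization parameter is chosen. If the integral diverges, the worst-case errors of ℓ¹-regularization and of the best possible method both lie between two fixed powers of the function $\Phi$ given by
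$$\int_{\log(1/\Phi(\delta))}^{\log(1/\delta)}\frac{ds}{W^{-1}(s)}=\frac{\pi(\pi-\Omega)}2 .$$
These rates hold although a generic element of the class satisfies no variational source condition for the norm distance.

## 1 Setting and notation

### 1.1 Setting

Let $\ell^1$ be the space of real summable sequences indexed by $\mathbb Z$, with norm $\|\cdot\|$, and write $\hat x(\theta):=\sum_kx_ke^{-ik\theta}$. Fix $\Omega\in(0,\pi)$ and put $\tau:=\pi-\Omega$. The ideal low-pass filter is
$$A:\ell^1\to Y,\qquad Ax:=\hat x|_{(-\Omega,\Omega)}.$$
Here $Y$ is the space of complex square integrable functions on $(-\Omega,\Omega)$, regarded as a real Hilbert space with $\|y\|^2=\frac1{2\pi}\int_{-\Omega}^\Omega|y|^2$. We have $\|A\|\le1$. The operator is not injective, but it is injective on sparse (that is, finitely supported) sequences.

Given data with $\|y^\delta-Ax^\dagger\|\le\delta$, we approximate $x^\dagger$ by a minimizer $x_\alpha^\delta$ of
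$$T_\alpha^{y^\delta}(x):=\frac1p\|Ax-y^\delta\|^p+\alpha\|x\|,\qquad x\in\ell^1,$$
where $p\ge1$ is fixed and $\alpha>0$. No sign constraint is imposed. Since $\mathcal R(A^*)\subseteq\ell^2\subseteq c_0$, minimizers exist and are sparse, and the set $S$ of norm minimizing solutions of $Ax=Ax^\dagger$ is non-empty [4, Proposition 2.2].

Flemming [4] obtained rates for non-injective operators from variational source conditions
$$\beta\operatorname{dist}(x,S)\le\|x\|-\|x^\dagger\|+\varphi(\|Ax-Ax^\dagger\|)\quad\text{for all }x\in\ell^1,\tag{1.1}$$
where $x^\dagger\in S$, $\beta>0$ and $\varphi$ is a concave index function. An index function is a continuous, strictly increasing function on $[0,\infty)$ that vanishes at zero. For non-sparse solutions, [4, Theorem 6.1] derives $\varphi$ from the decay of the solutions, provided that certain range conditions hold. This extends the result of [2] for injective operators. Flemming and Gerth [5] showed that injective weak\*-to-weak continuous operators always satisfy such range conditions, and they asked whether injectivity can be dropped.

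Our aim is to find out which rates decay alone can give for the operator $A$, by any technique and for any method. For non-negative solutions and the weights of Section 1.2 we prove the following.

- Condition (1.1) holds for sparse solutions. It fails for every unique norm minimizing solution with full support (Proposition 2.1).
- If the logarithmic integral of the weight diverges, ℓ¹-regularization nevertheless converges at an explicit rate (Theorem 3.2). Up to an absolute factor in the logarithm of the error, no method does better (Theorem 5.2).
- If the integral converges, there is no rate. This holds even for individual, uniquely determined solutions and for parameters chosen with knowledge of $x^\dagger$ (Theorem 5.4).

Matching upper and lower bounds for ℓ¹-regularization are known for injective operators with two-sided smoothing properties [11]. For low-pass filters, the stability results of [3, 12] restrict the local density of the support, whereas we allow full support.

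The logarithmic integral is the classical criterion for a rapidly decaying sequence or function to admit a spectral gap [9, 14]. So the location of the threshold is suggested by classical uniqueness theory. The closest quantitative result we know is due to Nazarov, Sodin and Volberg [13, Corollary 5.5.1], who build on Bang [1]. It is an upper estimate involving an integral like the one in the abstract, with a non-sharp constant, for functions assumed to lie in a quasi-analytic class. Two things are different here. The constant determines the order of the logarithm of the error (Example 6.2), so we need its exact value. Moreover, no decay of $x^\delta_\alpha$ is given, and it has to be derived. The factor $\pi/2$ between a distance and a logarithmic integral already occurs in work on zeros of smooth functions by Hirschman [7] and by Matsaev and Sodin [10].

### 1.2 Weights and the rate function

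Throughout, $W$ is a continuously differentiable concave index function such that
$$tW'(t)\text{ is non-decreasing and unbounded},\qquad\lim_{t\to\infty}W'(t)<\min\Big\{\Omega,\frac{\tau^2}{100}\Big\}.\tag{1.2}$$
The second condition is automatic if $W(t)=o(t)$. Such a weight is subadditive and satisfies $tW'(t)\le W(t)$, $W(\lambda t)\le\lambda W(t)$ for $\lambda\ge1$, and $\log t=o(W(t))$. We consider the compact set
$$K_W:=\Big\{x\in\ell^1:\ x_k\ge0\text{ for all }k,\ \sum_ke^{W(|k|)}x_k\le1\Big\}$$
and the condition
$$\int_1^\infty\frac{W(t)}{t^2}\,dt=\infty.\tag{D}$$
Integration by parts shows that (D) is equivalent to $\int_1^\infty W'(t)\,t^{-1}dt=\infty$.

For $\delta\in(0,1)$ define real numbers $0<n(\delta)<N(\delta)$ and $\Phi(\delta)$ by
$$e^{-W(N(\delta))}=\delta,\qquad\int_{n(\delta)}^{N(\delta)}\frac{W'(t)}t\,dt=\frac{\pi\tau}2,\qquad\Phi(\delta):=e^{-W(n(\delta))}.\tag{1.3}$$
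This is possible because $W'(t)/t$ is not integrable at zero. Substituting $s=W(t)$ gives the formula in the abstract.

**Lemma 1.1.** *We have $\Phi(\delta^\lambda)\le\Phi(\delta)^\lambda$ for $\lambda\in(0,1]$. If (D) holds, then $n(\delta)\to\infty$ as $\delta\to0$, and for small $\delta$ the numbers $n=n(\delta)$ and $N=N(\delta)$ satisfy*
$$W(N)\ge200\,n\ge2000\,W(n),\qquad N\ge2000\,n.\tag{1.4}$$

*Proof.* Convexity gives $W^{-1}(\lambda s)\le\lambda W^{-1}(s)$. Hence multiplying both limits by $\lambda$ does not decrease $\int ds/W^{-1}(s)$, which proves the first claim.

Under (D) we clearly have $n\to\infty$. So $W'(n)\le W(n)/n\le\tau^2/100\le1/10$ for small $\delta$. By the Cauchy–Schwarz inequality,
$$\Big(\frac{\pi\tau}2\Big)^2\le\int_n^NW'(t)\,dt\int_n^N\frac{W'(t)}{t^2}\,dt\le W(N)\,\frac{\tau^2}{100\,n}.$$
This proves the first part of (1.4). The second follows from $N/n\ge W(N)/W(n)$. □

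### 1.3 Band-limited functions

Let $PW_\Omega$ be the space of entire functions of exponential type at most $\Omega$ that are square integrable on $\mathbb R$. By the Paley–Wiener theorem, each $g\in PW_\Omega$ has the form $g(t)=\frac1{2\pi}\int_{-\Omega}^\Omega\gamma(\theta)e^{-it\theta}d\theta$ with $\gamma\in Y$. Parseval's identity gives $\|\gamma\|=\|g\|_2:=(\sum_k|g(k)|^2)^{1/2}$. Therefore
$$\Big|\sum_kg(k)h_k\Big|\le\|g\|_2\,\|Ah\|\qquad\text{for }g\in PW_\Omega,\ h\in\ell^1.\tag{1.5}$$

We write $\operatorname{sinc}z:=z^{-1}\sin z$. Its power series shows that $|\operatorname{sinc}z|\ge1-|z|^2/5\ge e^{-|z|^2}$ for complex $z$ with $|z|\le1$.

## 2 Variational source conditions

**Proposition 2.1.**

*(i) If $x^\dagger$ is non-negative and sparse, then $S=\{x^\dagger\}$, and (1.1) holds with some $\beta>0$ and linear $\varphi$.*

*(ii) If $x_k^\dagger>0$ for all $k$ and $S=\{x^\dagger\}$, then (1.1) fails for every $\beta>0$ and every index function $\varphi$.*

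*Proof.* (i) Real functions in $PW_{\Omega/2}$ interpolate arbitrary real values on the finite support of $x^\dagger$: multiply Lagrange polynomials by a high power of a dilated sinc function. On this support, $\operatorname{sinc}^2(t/T)\to1$ as $T\to\infty$. So for large $T$ there is a real $g\in PW_{\Omega/2}$ that equals one on the support and satisfies $|g(t)-\operatorname{sinc}^2(t/T)|\le2/5$ on $\mathbb R$. Then $\xi:=1-(1-g)^2$ belongs to $PW_\Omega$, equals one on the support, and satisfies $|\xi|\le1$ on $\mathbb R$.

The rest is the usual argument, cf. [6]. The set $I:=\{k:|\xi(k)|=1\}$ is finite and $\mu:=\sup_{k\notin I}|\xi(k)|<1$. For $h=x-x^\dagger$, estimate (1.5) gives
$$(1-\mu)\sum_{k\notin I}|h_k|\le\|x\|-\sum_k\xi(k)x_k\le\|x\|-\|x^\dagger\|+\|\xi\|_2\|Ah\|.$$
Injectivity on sequences supported in $I$ gives $\sum_{k\in I}|h_k|\le C\big(\|Ah\|+\sum_{k\notin I}|h_k|\big)$. Together these yield $\beta\|h\|\le\|x\|-\|x^\dagger\|+\gamma\|Ah\|$ with constants $\beta,\gamma>0$, which implies both claims.

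(ii) Take $h\ne0$ with $Ah=0$. Then $\sum_kh_k=\hat h(0)=0$. By dominated convergence, $\|x^\dagger+th\|-\|x^\dagger\|=o(t)$ as $t\downarrow0$. Condition (1.1) would bound this difference from below by $\beta t\|h\|$. □

## 3 A stability estimate

The following estimate takes the place of (1.1). It is nonlinear in the excess $\|x\|-\|x^\dagger\|$ as well as in the residual.

**Proposition 3.1.** *Assume (D). There is $\varepsilon_0>0$, depending only on $W$ and $\Omega$, with the following property. If $0<\varepsilon<\varepsilon_0$, $x^\dagger\in K_W$, $x\in\ell^1$ and*
$$\|x\|\le\|x^\dagger\|+\varepsilon,\qquad\|Ax-Ax^\dagger\|\le\varepsilon,$$
*then $\|x-x^\dagger\|\le\Phi(\varepsilon)^{1/110}$.*

*Proof.* Put $h:=x-x^\dagger$, $n:=n(\sqrt\varepsilon)$ and $N:=N(\sqrt\varepsilon)$, so that $e^{W(N)}=\varepsilon^{-1/2}$. All estimates are meant for small $\varepsilon$, uniformly in $x$ and $x^\dagger$.

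*Step 1: the negative part of $x$ is small.* Let $d_k:=\max\{-x_k,0\}$, and let $\xi(t):=\operatorname{sinc}^2(t/T)$ with $T:=\varepsilon^{-2/5}$. Then $\xi\in PW_\Omega$ and $\|\xi\|_2=O(\sqrt T)$. On $\mathbb R$ we have $0\le\xi\le1$ and $1-\xi(t)\le t^2/T^2$. By (1.5),
$$\|d\|\le\|x\|-\sum_k\xi(k)x_k\le\varepsilon+T^{-2}\sum_kk^2x_k^\dagger+\|\xi\|_2\,\varepsilon=O(\varepsilon^{4/5}).\tag{3.1}$$

*Step 2: $x$ inherits decay from $x^\dagger$.* Let $m:=\lfloor NW'(N)/\pi\rfloor$. For $1\le j\le m$, let $\rho_j$ be the least $t$ with $tW'(t)=\pi j$. Let $\nu(u)$ count the indices $j$ with $\rho_j\le u$. Then
$$\nu(u)\le\frac{uW'(u)}\pi\ \text{ for all }u,\qquad\nu(u)\ge\frac{uW'(u)}\pi-1\ \text{ for }u\le N.\tag{3.2}$$
For $t>0$, the polynomial $Q(t):=\prod_{j\le m}(1+t^2/\rho_j^2)$ satisfies
$$\log Q(t)=\int_0^\infty\frac{2t^2\,\nu(u)}{u(u^2+t^2)}\,du\le\int_0^\infty W'(u)\,\frac2\pi\frac{t^2}{u^2+t^2}\,du\le W(t).\tag{3.3}$$
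For the last inequality, note that the kernel multiplying $W'$ has values in $[0,1]$ and integral $t$, and that $W'$ is non-increasing.

Define
$$G(t):=Q(t)\operatorname{sinc}^{2m+2}(t/N).$$
This function has exponential type $\sigma:=(2m+2)/N$, and (1.2) gives $\sigma\le W'(N)\le\Omega$. Since $Q(t)\le Q(N)(t/N)^{2m}$ for $|t|\ge N$, we have on $\mathbb R$
$$0\le G(t)\le e^{W(|t|)},\qquad G(t)\le\varepsilon^{-1/2}\min\{1,N^2/t^2\}.\tag{3.4}$$
Hence $G\in PW_\Omega$. Also $\varepsilon\|G\|_2=O(\sqrt{N\varepsilon})\to0$, because $\log N=o(W(N))$. From $|h_k|\le x_k^\dagger+|x_k|=2x_k^\dagger+h_k+2d_k$, together with (1.5), (3.1) and (3.4), we obtain
$$\sum_kG(k)|h_k|\le2+\varepsilon\|G\|_2+2\varepsilon^{-1/2}\|d\|\le3.\tag{3.5}$$

*Step 3: a function with modulus $G$ that is large on a semicircle.* Put
$$H(z):=e^{-i(\Omega-\sigma)z}\operatorname{sinc}^{2m+2}(z/N)\prod_{j\le m}(1-iz/\rho_j)^2.$$
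It has exponential type at most $\Omega$, and $|H|=G$ on $\mathbb R$. Choose $r\in\mathbb N+\frac12$ with $n/11\le r\le n/10$. We claim that
$$|H(z)|\ge e^{\pi v+W(r)/4}\qquad\text{if }|z|=r\text{ and }v:=\operatorname{Im}z\ge0.\tag{3.6}$$

The sinc factor has modulus at least $e^{-\sigma r^2/N}\ge e^{-W(r)/20}$, because $\sigma r\le rW'(r)\le W(r)$ and $r/N\le1/20$. It therefore suffices to show that
$$P(v):=\sum_{j\le m}\log\Big(1+\frac{2v}{\rho_j}+\frac{r^2}{\rho_j^2}\Big)-(\tau+\sigma)v\ \ge\ \frac3{10}W(r)\qquad\text{for }0\le v\le r.$$
As $P$ is concave, only the endpoints have to be checked.

The number $\rho_1$ does not depend on $\varepsilon$, so (3.2) gives
$$J:=\int_0^r\frac{\nu(u)}u\,du\ge\frac{W(r)-W(\rho_1)}\pi-\log\frac r{\rho_1}\ge\frac3{10}W(r)+2.$$
The identity in (3.3) shows that $P(0)=\log Q(r)\ge J$. At the other endpoint,
$$P(r)+(\tau+\sigma)r=\int_0^\infty\frac{2r\,\nu(u)}{u(u+r)}\,du\ge J+\frac{2r}\pi\int_r^N\frac{W'(u)}{u+r}\,du-2\log2.$$
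By monotonicity of $W'$, by (1.3), and since $\log5>\pi/2$,
$$\int_r^N\frac{W'(u)}{u+r}\,du\ge\int_{2r}^N\frac{W'(u)}u\,du\ge W'(n)\log5+\frac{\pi\tau}2\ge\frac\pi2(\sigma+\tau).$$
Thus $P(r)\ge J-2$, and (3.6) is proved.

*Step 4: the central components of $h$ are small.* Let $F(z):=\sum_kh_k/(z-k)$. For $z$ on the semicircle we write
$$H(z)F(z)=\sum_k\frac{H(k)h_k}{z-k}+\sum_kg_z(k)h_k,\qquad g_z(t):=\frac{H(z)-H(t)}{z-t}.$$
Here $g_z\in PW_\Omega$. We have $|z-k|\ge\big|r-|k|\big|\ge1/2$ and $\sum_k|z-k|^{-2}\le2\pi^2$, so $\|g_z\|_2\le5(|H(z)|+\varepsilon^{-1/2})$. Now (3.5) and (1.5) yield
$$|F(z)|\le\frac7{|H(z)|}+5\varepsilon.$$

The function $f(z):=\pi^{-1}\sin(\pi z)F(z)$ is entire and real on $\mathbb R$, and $f(k)=(-1)^kh_k$. We have $|\sin\pi z|\le e^{\pi v}$, and (1.4) gives $\varepsilon e^{\pi r}\le e^{-W(N)}$. With (3.6) it follows that $|f|\le4e^{-W(r)/4}$ on the upper semicircle, and by symmetry on the whole circle. The maximum principle gives
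$$|h_k|\le4e^{-W(r)/4}\qquad\text{for }|k|<r.$$

*Step 5: the tail.* From $\|x\|\le\|x^\dagger\|+\varepsilon$ we get
$$\sum_{|k|>r}|x_k|\le\varepsilon+\sum_{|k|>r}x_k^\dagger+\sum_{|k|<r}|h_k|.$$
Consequently,
$$\|h\|\le16\,r\,e^{-W(r)/4}+2e^{-W(r)}+\varepsilon\le e^{-W(r)/5}\le e^{-W(n)/55}=\Phi(\sqrt\varepsilon)^{1/55}.$$
Lemma 1.1 completes the proof. □

**Theorem 3.2.** *Assume (D). Then $S=\{x^\dagger\}$ for each $x^\dagger\in K_W$. There is $\delta_0>0$ such that*
$$\|x_\alpha^\delta-x^\dagger\|\le\Phi(\delta)^{1/330}$$
*for all $\delta<\delta_0$, all $x^\dagger\in K_W$ and all $y^\delta$ with $\|y^\delta-Ax^\dagger\|\le\delta$, provided that $\alpha=\delta^{p-1/2}$ or that $\alpha$ satisfies the discrepancy principle $\delta\le\|Ax_\alpha^\delta-y^\delta\|\le2\delta$.*

*Proof.* For the first claim, apply Proposition 3.1 to $x\in S$ and let $\varepsilon\to0$.

For the second, minimality gives
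$$\tfrac1p\|Ax_\alpha^\delta-y^\delta\|^p+\alpha\|x_\alpha^\delta\|\le\tfrac1p\delta^p+\alpha\|x^\dagger\|.$$
Since $\|x^\dagger\|\le1$, both parameter choices lead to $\|x_\alpha^\delta\|\le\|x^\dagger\|+\sqrt\delta$ and $\|Ax_\alpha^\delta-Ax^\dagger\|\le3\sqrt\delta$. Now use Proposition 3.1 with $\varepsilon=\delta^{1/3}$, followed by Lemma 1.1. □

Neither parameter choice requires knowledge of $W$.

**Remark 3.3.** By Theorem 3.2, Proposition 2.1(ii) applies to every exponentially decaying sequence with positive components. So no decay condition, however strong, implies (1.1) as long as it admits full support. In particular, the range conditions of [4, Theorem 6.1] are not automatic, which answers the question in [5, Section 5] in the negative.

## 4 Rapidly decaying elements of the null space

We now show that the constant $\pi\tau/2$ in (1.3) is also attained by elements of the null space. Two classical devices are used: Pólya's way of relating concave functions to characteristic functions [15], and the multiplication of a function supported on a half-line by its reflection, as in [14].

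**Lemma 4.1.** *There is $n_0$ with the following property. Let $n\ge n_0$ and $50n<N\le\infty$ satisfy*
$$\int_n^N\frac{W'(t)}t\,dt\le\frac{\pi\tau}2,$$
*and put $V(t):=W(\min\{|t|,N\})$. Then there is an odd sequence $h\in\ell^1$ with*
$$Ah=0,\qquad\sum_ke^{V(k)}|h_k|=1,\qquad\|h\|\ge e^{-450\,W(n)}.$$

*Proof.* Put $M:=50n$ and $b:=W'(M)$. We take $n_0$ so large that $bM\ge64$ and $2Me^{W(1)}\le e^{W(M)}$.

*Step 1: a non-negative random variable.* Let $\mu$ be the measure on $[M,\infty)$ with $\mu((t,\infty))=W'(\max\{t,M\})$ for $t<N$ and $\mu((t,\infty))=0$ for $t\ge N$. If $N=\infty$, the hypothesis forces $W'(t)\to0$, so $\mu$ exists in this case too. Its total mass is $b$. Define
$$\lambda(\theta):=\frac2{\pi\theta^2}\int(1-\cos a\theta)\,d\mu(a),\qquad\theta>0.$$
For $a>0$ we have the identity
$$\frac2\pi\int_0^\infty\frac{(1-\cos t\theta)(1-\cos a\theta)}{\theta^2}\,d\theta=\min\{|t|,a\}.$$
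It yields
$$\int_0^\infty(1-\cos t\theta)\lambda(\theta)\,d\theta=\int_0^{|t|}\mu((u,\infty))\,du\ge V(t)-W(M).$$
The range $\theta>1/M$ contributes at most $8bM/\pi\le3W(M)$. Hence
$$\int_0^{1/M}(1-\cos t\theta)\lambda(\theta)\,d\theta\ge V(t)-4W(M).\tag{4.1}$$

Next, let $a\ge M$. Using $1-\cos v\le v^2/2$ on $[0,1]$ and $|\int_1^uv^{-1}\cos v\,dv|\le2$ for $u\ge1$, we get
$$\int_0^{1/M}\frac{1-\cos a\theta}\theta\,d\theta\le\log\frac aM+\frac94\le\log\frac an-\frac\pi2.$$
Moreover $\int\log(a/n)\,d\mu(a)=\int_n^\infty\mu((t,\infty))\,t^{-1}dt\le\pi\tau/2$. This proves the first of the two estimates
$$\int_0^{1/M}\theta\lambda(\theta)\,d\theta\le\tau-b,\qquad\int_0^{1/M}\theta^2\lambda(\theta)\,d\theta\le\frac{2b}M\le\frac{b^2}{32}.\tag{4.2}$$
The second follows from $\theta^2\lambda(\theta)\le4b/\pi$. In particular $b\le\tau<\pi$.

Let $X\ge0$ be the sum of the points of a Poisson process on $(0,1/M)$ with intensity $\lambda$. By Campbell's theorem [8, Section 3.2], its mean and variance are the two integrals in (4.2), and
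$$\mathbb Ee^{-itX}=\exp\int_0^{1/M}(e^{-it\theta}-1)\lambda(\theta)\,d\theta.$$
With (4.1) and Chebyshev's inequality we obtain
$$\mathbb EX\le\tau-b,\qquad\mathbb P\big(|X-\mathbb EX|\le b/4\big)\ge\tfrac12,\qquad|\mathbb Ee^{-itX}|\le e^{4W(M)-V(t)}.\tag{4.3}$$

*Step 2: a function supported in $[-\tau,\tau]$.* Let $\Lambda(\theta):=\max\{1-|\theta|/b,0\}$, and put
$$f(\theta):=\mathbb E\,\Lambda(\theta-X+\mathbb EX),\qquad q(\theta):=f(\theta)f(-\theta).$$
By (4.3), $f$ vanishes on $(-\infty,-\tau]$ and $f\ge1/4$ on $[-b/4,b/4]$. So $q$ is continuous, even and supported in $[-\tau,\tau]$, and $q(b/4)\ge1/16$.

Write $\mathcal Ff(t):=\int f(\theta)e^{-it\theta}d\theta$. The function $\mathcal F\Lambda$ is non-negative and integrable, and $|\mathcal Ff|\le e^{4W(M)-V}\mathcal F\Lambda$. Since $V$ is even and subadditive,
$$e^{V(t)}|\mathcal Fq(t)|\le\frac{e^{V(t)}}{2\pi}\int|\mathcal Ff(t-s)|\,|\mathcal Ff(-s)|\,ds\le e^{8W(M)}\,\mathcal F(\Lambda^2)(t).$$
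Evaluating the Fourier series of $\Lambda^2$ on $[-\pi,\pi]$ at zero gives $\sum_k\mathcal F(\Lambda^2)(k)=2\pi$. Thus the real even sequence $u_k:=(-1)^k\mathcal Fq(k)/(2\pi)$ satisfies
$$\sum_ke^{V(k)}|u_k|\le e^{8W(M)},\qquad\hat u(\pi-\theta)=q(\theta)\ \text{ for }|\theta|\le\pi.$$
In particular $Au=0$.

*Step 3: an odd sequence.* Let $v_k:=u_{k+1}-u_{k-1}$. Then $v$ is odd and $\hat v(\theta)=2i\sin\theta\;\hat u(\theta)$, so $Av=0$. Furthermore,
$$\|v\|\ge|\hat v(\pi-b/4)|\ge\frac{\sin(b/4)}8\ge\frac b{64}\ge\frac1M,\qquad\sum_ke^{V(k)}|v_k|\le2e^{W(1)+8W(M)}.$$
Normalizing $v$ gives a sequence $h$ with $\|h\|\ge e^{-9W(M)}\ge e^{-450W(n)}$. □

From now on we use the following convention:
$$\psi:=\Phi^{451}\text{ if (D) holds},\qquad\psi\text{ is an arbitrary index function if (D) fails}.\tag{4.4}$$

**Corollary 4.2.** *Let $\eta\in(0,1)$. For every sufficiently small $\delta$ there is an odd sparse sequence $w$ with*
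$$\sum_ke^{W(|k|)}|w_k|\le\eta,\qquad\|Aw\|<\delta,\qquad\|w\|>\psi(\delta).$$

*Proof.* Let $P_L$ denote truncation to the indices $|k|\le L$.

If (D) holds, apply Lemma 4.1 with $n=n(\delta)$ and $N=N(\delta)$, which Lemma 1.1 permits. Put $w:=\eta P_Nh$. Since $\|h-P_Nh\|\le e^{-W(N)}=\delta$, we have $\|Aw\|\le\eta\delta$ and $\|w\|\ge\eta(\Phi(\delta)^{450}-\delta)$. By Lemma 1.1, $\delta\le\Phi(\delta)^{2000}$ and $\Phi(\delta)\to0$. This gives the claim.

If (D) fails, apply Lemma 4.1 with $N=\infty$ and one fixed large $n$. Then $h\ne0$ does not depend on $\delta$. Whenever $\psi(\delta)<\eta\|h\|$, the sequence $w:=\eta P_Lh$ has the required properties for large $L$. □

## 5 Lower bounds

A two-point argument bounds the error of any method that sees only $y^\delta$ and $\delta$. It does not exclude that some minimizer of $T_\alpha^{y^\delta}$, for a well chosen $\alpha$, is close to $x^\dagger$. The next lemma controls all parameters at once. It says that minimizers inherit the symmetry of the data, even if that symmetry is broken on a finite set on which the minimizer is positive.

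**Lemma 5.1.** *Let $I\subset\mathbb Z$ be finite (possibly empty) with $I=-I$. Let $u$ be supported in $I$, let $z\in\ell^1$ be even, and put $y:=A(u+z)$. If $x$ minimizes $T_\alpha^y$ for some $\alpha>0$ and $x_k>0$ for all $k\in I$, then $x-u$ is even.*

*Proof.* Write $x-u=s+d$ with $s$ even and $d$ odd. We compare $x$ with $x-td$ for small $t>0$.

The components in $I$ stay positive and their sum does not change. For $k\notin I$, $k>0$, the pair of indices $\pm k$ contributes $2\max\{|s_k|,(1-t)|d_k|\}$ to the norm. Also $d_0=0$. Hence $\|x-td\|\le\|x\|$.

The operator $A$ maps even sequences to real functions and odd sequences to imaginary ones. Therefore
$$\|A(x-td)-y\|^2=\|A(s-z)\|^2+(1-t)^2\|Ad\|^2.$$
Minimality of $x$ forces $Ad=0$. Since $x$ and $u$ are sparse, so is $d$, and thus $d=0$. □

**Theorem 5.2.** *Assume (D). For every sufficiently small $\delta$ there are $x^+,x^-\in K_W$ and $y^\delta\in Y$ with $\|y^\delta-Ax^\pm\|\le\delta$ such that*
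$$\|x^+-x^-\|\ge2\Phi(\delta)^{451}\qquad\text{and}\qquad\|x_\alpha^\delta-x^\pm\|\ge\Phi(\delta)^{451}$$
*for all $\alpha>0$ and all minimizers $x_\alpha^\delta$.*

*Proof.* Take $w$ from Corollary 4.2 with $\eta=1/2$, and let $|w|$ be the even sequence of its absolute values. Put $x^\pm:=|w|\pm w$ and $y^\delta:=A|w|$. By Lemma 5.1 with $I=\emptyset$, every minimizer is even. So $x^\pm-x_\alpha^\delta$ has odd part $\pm w$, and its norm is at least $\|w\|$. □

By a *method* we mean any map $R:Y\times(0,1)\to\ell^1$. Its worst-case error is
$$\Delta_R(\delta):=\sup\big\{\|R(y,\delta)-x^\dagger\|:\ x^\dagger\in K_W,\ \|y-Ax^\dagger\|\le\delta\big\}.$$

**Corollary 5.3.** *Assume (D). Let $\Delta(\delta)$ be either $\inf_R\Delta_R(\delta)$ or the worst-case error of ℓ¹-regularization with $\alpha=\delta^{p-1/2}$. Then, for small $\delta$,*
$$\Phi(\delta)^{451}\le\Delta(\delta)\le\Phi(\delta)^{1/330}.$$
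*If in addition $W(t)=o(t)$, then*
$$\lim_{\delta\to0}\int_{\log(1/\Delta(\delta))}^{\log(1/\delta)}\frac{ds}{W^{-1}(s)}=\frac{\pi(\pi-\Omega)}2.\tag{5.1}$$

*Proof.* The inequalities follow from Theorems 3.2 and 5.2. Put $s_0:=\log(1/\Phi(\delta))$, which tends to infinity. The integral in (5.1) differs from $\pi\tau/2$ by at most $451s_0/W^{-1}(s_0/330)$. This tends to zero if $W(t)=o(t)$. □

The solutions in Theorem 5.2 depend on $\delta$. Our last theorem concerns fixed solutions and also covers the case in which (D) fails.

**Theorem 5.4.** *Let $\psi$ be as in (4.4) and let $R$ be a method. Then all $x^\dagger$ in a dense $G_\delta$ subset of $K_W$ have the following properties.*

*(i) All components of $x^\dagger$ are positive, $S=\{x^\dagger\}$, and no condition (1.1) holds.*

*(ii) There are $\delta_j\to0$ and $y_j\in Y$ with $\|y_j-Ax^\dagger\|\le\delta_j$ such that*
$$\|x-x^\dagger\|>\psi(\delta_j)$$
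*for $x=R(y_j,\delta_j)$, and also for every minimizer $x$ of $T_\alpha^{y_j}$ with any $\alpha>0$.*

*Proof.* Let $\mathcal D$ be the set of all $u\in K_W$ whose support has the form $\{-l,\dots,l\}$ and for which $\sum_ke^{W(|k|)}u_k<1$. It is dense in $K_W$. By Baire's theorem it suffices to find countably many dense open subsets of $K_W$ on whose intersection (i) and (ii) hold.

*Property (i).* The sets $\{x^\dagger\in K_W:x_k^\dagger>0\}$, $k\in\mathbb Z$, are open and dense.

For small $a>0$, the weight $W_0(t)=at$ satisfies (1.2) and (D). Each $u\in\mathcal D$ has a positive multiple in $K_{W_0}$. So Proposition 3.1 provides, for each $j\in\mathbb N$, a number $\varepsilon(u,j)\in(0,1/j)$ such that
$$\|x\|\le\|u\|+\varepsilon(u,j)\ \text{ and }\ \|Ax-Au\|\le\varepsilon(u,j)\quad\text{imply}\quad\|x-u\|\le1/j.$$
Let $U_j$ be the set of all $x^\dagger\in K_W$ with $\|x^\dagger-u\|<\varepsilon(u,j)$ for some $u\in\mathcal D$. It is open and dense. If $x^\dagger\in U_j$, the implication applies to every $x\in S$ and gives $\|x-x^\dagger\|\le2/j$. Thus $S=\{x^\dagger\}$ on $\bigcap_jU_j$. Proposition 2.1(ii) gives the remaining claim.

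*Property (ii).* Let $Z(y,\delta)$ consist of $R(y,\delta)$ and all minimizers of $T_\alpha^y$ for all $\alpha>0$. Let $O_j$ be the set of all $x^\dagger\in K_W$ for which there are $\delta\in(0,1/j)$ and $y\in Y$ with
$$\|y-Ax^\dagger\|<\delta,\qquad\operatorname{dist}(x^\dagger,Z(y,\delta))>\psi(\delta).$$
This set is open, and (ii) holds on $\bigcap_jO_j$. It remains to show that $O_j$ is dense.

Let $u\in\mathcal D$ have support $I$, and let $0<2\eta\le1-\sum_ke^{W(|k|)}u_k$. Choose $\delta<1/j$ so small that $\psi(\delta)<\min_{k\in I}u_k$ and that Corollary 4.2 provides a sequence $w$. Put
$$x^\pm:=u+|w|\pm w,\qquad y:=A(u+|w|).$$
Then $x^\pm\in K_W$, $\|x^\pm-u\|\le2\eta$ and $\|y-Ax^\pm\|<\delta$.

Let $x$ minimize $T_\alpha^y$ for some $\alpha$. If $x_k\le0$ for some $k\in I$, then $\|x-x^\pm\|\ge\min_{k\in I}u_k$. Otherwise $x-u$ is even by Lemma 5.1, so $x^\pm-x$ has odd part $\pm w$ and $\|x-x^\pm\|\ge\|w\|$. Finally, $R(y,\delta)$ has distance at least $\|w\|$ from one of $x^+$ and $x^-$. That element belongs to $O_j$. As $\eta$ can be arbitrarily small, $O_j$ is dense. □

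Suppose that (D) fails and that $\varphi$ is any index function. Taking $\psi=\sqrt\varphi$ gives unique norm minimizing solutions in $K_W$ for which the error is not $O(\varphi(\delta))$. Together with Theorem 3.2, this shows that membership in $K_W$ guarantees a convergence rate if and only if (D) holds.

**Remark 5.5.** The exponents $1/330$ and $451$ have not been optimized. We determine $\log(1/\Delta(\delta))$ up to an absolute factor, not $\Delta(\delta)$ itself. The upper bounds use non-negativity of $x^\dagger$. The counterexamples apply to every larger class of solutions as well.

## 6 Examples

All weights below satisfy (1.2). For $a>0$ we abbreviate
$$\kappa:=\exp\Big(-\frac{\pi(\pi-\Omega)}{2a}\Big).$$

**Example 6.1.** Let $W(t)=at$ with $a<\min\{\Omega,\tau^2/100\}$. Then $\Phi(\delta)=\delta^\kappa$, and for small $\delta$
$$\delta^{451\kappa}\le\Delta(\delta)\le\delta^{\kappa/330}.$$
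So exponential decay gives a Hölder rate. The best exponent equals $\kappa$ up to an absolute factor, and it is exponentially small in $1/a$.

**Example 6.2.** Let $W(t)=a\int_0^tdu/\log(e+u)\sim at/\log t$ with any $a>0$. Condition (D) holds, and (1.3) reads
$$\log\frac{\log N}{\log n}=\frac{\pi\tau}{2a}+O(1/n).$$
Thus $n\sim N^\kappa$. With $L:=\log(1/\delta)$ we have $N\sim a^{-1}L\log L$, and Corollary 5.3 gives
$$\exp\Big(-\frac{c_1L^\kappa}{(\log L)^{1-\kappa}}\Big)\le\Delta(\delta)\le\exp\Big(-\frac{c_2L^\kappa}{(\log L)^{1-\kappa}}\Big)$$
for small $\delta$, with constants $c_1,c_2>0$. This rate is slower than every Hölder rate and faster than every logarithmic rate. The exact constant in (1.3) is what makes the powers of $L$ on the two sides agree.

**Example 6.3.** Let $\gamma>1$ and $W(t)=\int_0^tdu/\log^\gamma(e^\gamma+u)\sim t/\log^\gamma t$. The elements of $K_W$ decay faster than $\exp(-|k|^s)$ for every $s<1$. Still, (D) fails. By Theorem 5.4, convergence to unique norm minimizing solutions in $K_W$ can be arbitrarily slow, for every $\Omega<\pi$.

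For comparison, at $\Omega=\pi$ the operator is injective, and each unit sequence is the image under $A^*$ of a unit vector. The result of [2] then gives, on the same class, the rate
$$O\Big(\inf_{l\in\mathbb N}\big(e^{-W(l)}+l\delta\big)\Big)=O\big(\delta\,W^{-1}(\log(1/\delta))\big),$$
which is linear up to logarithmic factors. Removing an arbitrarily narrow frequency band therefore turns an almost linear rate into no rate at all.
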